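# CONDITIONS FOR THE EXISTENCE OF OPTIMAL CONTROLS OF A NONLINEAR FREDHOLM EQUATION WITH AN ARBITRARY KERNEL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study the existence of optimal controls for the equation

$$x(t)=f\Big(a(t)+\int_0^1k(t,\tau)x(\tau)\,d\tau,\ u(t)\Big),\qquad u(t)\in U,$$

in which the control acts at the outer variable $t$. Pełczewski (Ref. 1) considered quadratic equations with this placement of the control. He obtained a necessary condition of optimality for small kernels, and an existence theorem for a linear equation with a convex cost and a convex control set. We ask which nonlinearities and running costs admit an optimal control *for every kernel* and every linear term added to the cost. The nonlinearity and the cost are only assumed continuous, $U$ is compact, and existence is required only of problems having a bounded minimizing sequence.

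We prove that there are just two possibilities. Either the Filippov–Cesari convexity condition holds, or the maximized Hamiltonian is convex in the state and a change of the state alone cannot cause a switching (Theorem 3.1). This alternative is also sufficient for scalar equations with any compact $U$. It is sufficient for systems of any dimension if the maximum condition has at most countably many solutions, in particular if $U$ is finite (Theorem 5.1). For other systems with a fixed $U$ it need not be sufficient. If existence is required for all closed subsets of $U$, we obtain a necessary and sufficient condition with no restriction on the dimension or on the compact set $U$ (Theorem 5.2).

Sufficiency comes from a nonlinear analogue of Lyapunov's convexity theorem (Theorem 4.1). Under the conditions just described, finitely many moments of any relaxed solution are reproduced exactly by an ordinary solution of no greater cost. No smallness of the kernel, unique solvability or constraint qualification is needed.

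The convex theory is presented in Ref. 2. Existence for integral equations was studied by Balder (Ref. 3) and by Roubíček and Schmidt (Ref. 4), who treat some nonconvex Fredholm problems through the maximum principle. For linear dynamics, convexity was removed by Neustadt (Ref. 5), and costs concave in the state were admitted by Cellina and Colombo (Ref. 6) and Balder (Ref. 7). Closest to our sufficient condition are the nonlinear bang-bang theorems for differential inclusions of Suslov (Ref. 8) and of Bressan and Piccoli (Ref. 9). The latter concerns concave multifunctions having suitable linear selections. A recent sufficient condition of Palais–Smale type is due to Coron, Deng and Zhang (Ref. 10). A necessary and sufficient condition of a different kind, for smooth scalar variational problems with arbitrary boundary values, was given by Raymond (Ref. 11).

Our existence proof follows the extreme point idea of Lindenstrauss (Ref. 12), which also underlies Ref. 7. In place of linear selections we use odd multivalued ones, and in place of a dimension count we use the Borsuk–Ulam theorem. That theorem was applied to linear moment problems by Hobby and Rice (Ref. 13).

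## 2. Formulation of the problem

Let $X=L_2^n[0,1]$, with norm $\|\cdot\|$ and scalar product $(\cdot,\cdot)$. Let $U\subset R^m$ be nonempty and compact, and let $f:R^N\times U\to R^n$ and $g:R^N\times U\to R$ be continuous. By *data* we mean bounded measurable functions $k(t,\tau)$, $a(t)$, $c(t)$ with values in $R^{N\times n}$, $R^N$, $R^n$. Put

$$Kx(t)=\int_0^1k(t,\tau)x(\tau)\,d\tau,\qquad y_x=a+Kx .$$

The problem is to minimize

$$I(x,u)=\int_0^1\big[g(y_x(t),u(t))+\langle c(t),x(t)\rangle\big]\,dt \tag{1}$$

over the *admissible pairs*, that is, over $x\in X$ and measurable $u$ satisfying

$$x(t)=f(y_x(t),u(t)),\qquad u(t)\in U\quad\text{a.e.} \tag{2}$$

We say that $(f,g,U)$ has the **existence property** if, for all data, problem (1), (2) has an optimal pair whenever it has a minimizing sequence with states bounded in $X$. Some proviso of this kind is unavoidable, since even a linear equation can have an unbounded set of solutions.

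In Section 4 the functions $f,g$ may also depend on $t$. The problem of Ref. 1, with bounded coefficients and compact $U$, then takes the form (1), (2) once the products $x_ix_j$ are adjoined to the state.

We introduce

$$h(y,p,u)=\langle p,f(y,u)\rangle-g(y,u),\qquad H(y,p)=\max_{u\in U}h(y,p,u),$$

$$M(y,p)=\{f(y,u):\ u\in U,\ h(y,p,u)=H(y,p)\}.$$

The multifunction $M$ is upper semicontinuous, with nonempty compact values. The right and left derivatives of $\lambda\mapsto H(y,p+\lambda\theta)$ are the maximum and the minimum of $\langle\theta,\cdot\rangle$ on $M(y,p+\lambda\theta)$.

A hyperplane *splits* a set if it misses the set and has points of the set on both sides. We shall use three conditions.

**(F)** For every $y$ the set $\{(f(y,u),\gamma):u\in U,\ \gamma\ge g(y,u)\}$ is convex.

**(C)** For every $p$ the function $H(\cdot,p)$ is convex.

**(T)** A hyperplane which splits $M(y_0,p)$ also splits $M(y,p)$ for all $y$ near $y_0$.

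Condition (F) is that of Filippov and Cesari. Condition (T) says that a tie between separated maximizers cannot be broken by a small change of $y$ alone.

Let $Q(y)$ be the convex hull of $\{(f(y,u),g(y,u)):u\in U\}$. It is compact, and the relaxed cost is

$$L(y,x)=\min\{\gamma:(x,\gamma)\in Q(y)\}=\sup_p\,[\langle p,x\rangle-H(y,p)], \tag{3}$$

where $\min\emptyset=+\infty$. A point $x$ with $L(y,x)<\infty$ is called *pure at $y$* if $x=f(y,u)$ and $L(y,x)=g(y,u)$ for some $u\in U$. Otherwise it is called *mixed at $y$*. Thus (F) means that there are no mixed points.

If $p$ is a subgradient of $L(y,\cdot)$ at $x$, then $\langle p,x\rangle-L(y,x)=H(y,p)$, and therefore

$$x\in\operatorname{co}M(y,p),\qquad x\text{ is pure at }y\iff x\in M(y,p). \tag{4}$$

## 3. The necessary condition of existence

**Theorem 3.1.** *If $(f,g,U)$ has the existence property, then either (F) holds, or both (C) and (T) hold. When this alternative fails, there are data with $k(t,\tau)=0$ for $\tau>t$ for which admissible pairs exist, their states are uniformly bounded, and none of them is optimal.*

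**Proof.** Suppose that (F) fails. We consider two cases.

*Case 1: (C) fails.* We first show that some $M(y,p)$ is not convex. The function $L(y,\cdot)$ has subgradients on the relative interior of its domain and is continuous along segments in its domain ([14], Th. 23.4, Cor. 7.5.1). If all $M(y,p)$ were convex, the relatively interior points would be pure by (4). Passing to the limit along segments and using the compactness of $U$, we would find that all points of the domain are pure, which is (F). We can therefore choose

$$x^*\in\operatorname{co}M(y^*,p^*)\setminus M(y^*,p^*).$$

Next, there are $p$, $y_0$, $v\in R^N$, $q\in R$ and $\varepsilon,\delta>0$ such that

$$H(y_0+sv,p)\le H(y_0,p)+qs-\varepsilon s^2\qquad(|s|\le\delta). \tag{5}$$

Indeed, for some $p$ the restriction of $H(\cdot,p)$ to a line rises above one of its chords. This remains true after adding a small multiple of the square of the parameter. It suffices to take for $y_0$ a point where the resulting function exceeds its chord the most.

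Divide $(\frac12,1]$ into $n$ equal intervals $\Delta_j$, and let $\sigma_j$ map $\Delta_j$ affinely onto $(0,\frac12]$. Choose $a,k$ so that $y_x(t)=y^*$ for $t\le\frac12$, and

$$y_x(t)=y_0+s(t)v,\qquad s(t)=\kappa\int_0^{\sigma_j(t)}(x_j(\tau)-x_j^*)\,d\tau\qquad(t\in\Delta_j).$$

For small $\kappa>0$ every admissible pair has $|s|\le\delta$, so the states are uniformly bounded. Choose $c$ so that on admissible pairs $I$ differs by a constant from

$$\tilde I=\int_0^{1/2}[H(y^*,p^*)-h(y^*,p^*,u)]\,dt+\int_{1/2}^1[H(y_0,p)+qs-h(y_x,p,u)]\,dt .$$

The first integrand is nonnegative, and by (5) the second is at least $\varepsilon s^2$.

On $[0,\frac12]$ let $u$ alternate rapidly between finitely many maximizers of $h(y^*,p^*,\cdot)$, in proportions giving $x$ the mean value $x^*$. On $(\frac12,1]$ let $u$ be a measurable maximizer of $h(y_x(t),p,\cdot)$. As the frequency grows, $s\to0$ uniformly and $\tilde I\to0$. But $\tilde I=0$ would require both $x(t)\in M(y^*,p^*)$ and $x(t)=x^*$ a.e. on $[0,\frac12]$. Hence no pair is optimal.

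*Case 2: (C) holds and (T) fails.* Lemma 3.1 below provides vectors $y_1,v,p,\theta$, a real number $b$, numbers $\delta,d>0$, and continuous functions $\varphi,\lambda$ on $[-\delta,\delta]$ with the following properties. Both functions are differentiable at $0$, with $\lambda(0)=0$ and $\lambda'(0)=1$. Moreover, the functions

$$\alpha(s,u)=\langle\theta,f(y_1+sv,u)\rangle-b,\qquad \rho(s,u)=-h(y_1+sv,p,u)-\varphi(s)-\lambda(s)\alpha(s,u)$$

satisfy on $[-\delta,\delta]\times U$

$$\rho\ge0,\qquad \rho=0\ \Rightarrow\ |\alpha|\ge d, \tag{6}$$

$$\text{for every } s,\ \ \alpha(s,\cdot)\text{ takes both signs on the zero set of }\rho(s,\cdot). \tag{7}$$

Fix $R>\max|\alpha|$. For $0<\kappa\le\delta/R$ and $|z|\le R$ put

$$\Lambda(z)=\frac1\kappa\int_0^z\lambda(\kappa\zeta)\,d\zeta,\qquad \ell(z)=\frac{\varphi(\kappa z)-\varphi(0)+z\lambda(\kappa z)}{\kappa}-\mu z .$$

Here $\mu$ is chosen so that $|\mu-\varphi'(0)|\le\kappa$ and $\ell$ has exactly one minimum point $z^*$. This is possible because $\min\ell$ is concave in $\mu$, and the minimum point is unique wherever this concave function is differentiable. As $\kappa\to0$,

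$$\ell(z)\to z^2,\quad\Lambda(z)\to z^2/2\quad\text{uniformly},\qquad z^*\to0. \tag{8}$$

We take $\kappa$ so small that $|z^*|<d/4$.

Choose $a,k$ so that

$$y_x(t)=y_1+\kappa z(t)v,\qquad z(t)=e^{-t}z^*+\int_0^te^{\tau-t}\big(\langle\theta,x(\tau)\rangle-b\big)\,d\tau .$$

Admissible pairs correspond to the trajectories of the autonomous system

$$\dot z=\alpha(\kappa z,u)-z,\qquad z(0)=z^* . \tag{9}$$

These never reach $\pm R$, so the states are uniformly bounded.

Choose $c$ so that $I$ differs by a constant from $\int_0^1[-h(y_x,p,u)-\kappa\mu z]\,dt$. We substitute $\alpha=\dot z+z$ in the definition of $\rho$. The term $\lambda(\kappa z)\dot z$ is an exact derivative, as in the Lur'e–Postnikov function of stability theory. Hence $I/\kappa$ differs by a constant from

$$\tilde I=\int_0^1r\,dt+\Lambda(z(1))-\Lambda(z^*),\qquad r=\frac{\rho(\kappa z,u)}{\kappa}+\ell(z)-\ell(z^*). \tag{10}$$

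We make two observations.

(a) *Along every trajectory $r>0$ a.e.* This is clear where $z\ne z^*$. Almost everywhere on $\{z=z^*\}$ we have $\dot z=0$. There $|\alpha|=|z^*|<d$, so $\rho>0$ by (6).

(b) *For every $T>0$ there are trajectories of (9) which return to $z^*$ at time $T$ and have $\int_0^Tr\,dt$ arbitrarily small.* By (6) and (7) there are Borel functions $u_\pm(z)$ for which $\rho=0$ and $\pm\alpha\ge d$. On $[z^*,z^*+\varepsilon]$, where $\varepsilon<d/4$, the corresponding velocities $w_\pm(z)$ in (9) satisfy $d/2\le\pm w_\pm\le2R$. Inverting $t=\int dz/w_\pm$, we can go up this interval with $u_+$ and down with $u_-$. The duration is

$$\int_{z^*}^{z^*+\varepsilon}\Big(\frac1{w_+}-\frac1{w_-}\Big)dz .$$

For a large integer $i$, choose $\varepsilon$ so that this equals $T/i$, and repeat the loop $i$ times. As $i\to\infty$, we have $\varepsilon\to0$ and $r\to0$ uniformly.

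By (b), $\inf\tilde I\le0$. Suppose that $z$ is an optimal trajectory. If $z(t_1)=z(t_2)$ with $t_1<t_2$, we could delete the piece over $[t_1,t_2]$ and insert at the beginning a loop from (b) of the same duration. By (a), this would lower the cost. Thus $z$ is injective, hence monotone.

From $\tilde I\le0$ and (10) we obtain

$$0\le\frac1\kappa\int_0^1\rho\,dt\le\Lambda(z^*)-\Lambda(z(1)).$$

If optimal trajectories existed for a sequence $\kappa\to0$, then (8) would give $z(1)\to0$ and $\int\rho\,dt\to0$. By monotonicity,

$$\int_0^1|\alpha|\,dt\le|z(1)-z^*|+\max(|z(1)|,|z^*|)\to0 .$$

However, by (6) the continuous function $\rho+|\alpha|$ has a positive minimum on $[-\delta,\delta]\times U$, independent of $\kappa$. So for small $\kappa$ no pair is optimal. ∎

**Lemma 3.1.** *If (C) holds and (T) fails, then the objects described at the beginning of Case 2 exist.*

**Proof.** Let the hyperplane $\langle\theta,x\rangle=b$ split $M(y_0,p_0)$, but fail to split $M(y,p_0)$ for some $y$ arbitrarily near $y_0$. By upper semicontinuity there are a ball $V$ centred at $y_0$ and numbers $\sigma,d>0$ such that

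$$|\langle\theta,x\rangle-b|\ge d\qquad\text{for }x\in M(y,p_0+\lambda\theta),\ y\in V,\ |\lambda|\le\sigma .$$

The function $\Phi(y,\lambda)=H(y,p_0+\lambda\theta)-\lambda b$ is convex in $\lambda$, and for these $y,\lambda$ its one-sided derivatives have modulus at least $d$. We have $\Phi(y_0,\pm\sigma)>\Phi(y_0,0)$. After shrinking $V$, the function $\Phi(y,\cdot)$ therefore has a minimum point $\hat\lambda(y)\in(-\sigma,\sigma)$ for every $y\in V$.

At this point the left derivative is at most $-d$ and the right derivative is at least $d$. Hence the hyperplane splits $M(y,p_0+\hat\lambda(y)\theta)$, and

$$\Phi(y,\lambda)\ge\hat\Phi(y)+d\,|\lambda-\hat\lambda(y)|,\qquad\hat\Phi(y)=\Phi(y,\hat\lambda(y)). \tag{11}$$

By (C), the functions $\Phi(\cdot,\lambda)$, $|\lambda|\le\sigma$, have a common Lipschitz constant $C_0$ on $V$ ([14], Th. 10.6). Thus $\hat\Phi$ is Lipschitz. Adding the inequalities (11) for $(y,\hat\lambda(y'))$ and $(y',\hat\lambda(y))$ gives

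$$d\,|\hat\lambda(y)-\hat\lambda(y')|\le C_0|y-y'| .$$

Now $\hat\lambda(y_0)=0$, but $\hat\lambda\not\equiv0$ by the choice of the hyperplane. So some segment in $V$ has an interior point $y_1$ at which $\hat\lambda$ and $\hat\Phi$ are differentiable along the segment, the derivative of $\hat\lambda$ being nonzero. Choose a direction vector $v$ of the segment for which this derivative is $1$, and put, for small $|s|$,

$$p=p_0+\hat\lambda(y_1)\theta,\quad\lambda(s)=\hat\lambda(y_1+sv)-\hat\lambda(y_1),\quad\varphi(s)=-\hat\Phi(y_1+sv)-\hat\lambda(y_1)b .$$

Then

$$\rho(s,u)=H(y_1+sv,p+\lambda(s)\theta)-h(y_1+sv,p+\lambda(s)\theta,u),$$

which gives (6) and (7). ∎

## 4. The existence theorem

Let $e_1,\dots,e_n$ be the coordinate vectors of $R^n$. The existence proof uses (C) together with the following condition.

**(S)** If $x$ is mixed at $y$, then there are an index $j$ and $\varepsilon>0$ such that

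$$H(y+\eta,p+\lambda e_j)+H(y-\eta,p-\lambda e_j)\ge2\langle p,x\rangle-2L(y,x)+2\varepsilon|\lambda| \tag{12}$$

for all $|\eta|\le\varepsilon$, $p\in R^n$ and $\lambda\in R$.

To derive it from (T) when $n\ge2$ we use one more condition.

**(D)** For every $y$ and every $\psi=(\lambda_0,p)\ne0$ with $\lambda_0\ge0$, the set $\tilde M(y,\psi)$ of values $f(y,u)$ at the maximizers of $\langle p,f(y,u)\rangle-\lambda_0g(y,u)$ is at most countable.

Condition (D) holds if $U$ is finite or countable. It also holds if $U$ is an interval on which $1,f_1,\dots,f_n,g$ are linearly independent analytic functions of $u$ for each $y$.

**Lemma 4.1.** *Assume (C). Then (S) holds in each of the following cases:*

*1° $n=1$ and (T) holds;*

*2° the functions $M_j(y,p)=\max\{x_j:x\in M(y,p)\}$ satisfy $\sup_p|M_j(y',p)-M_j(y,p)|\to0$ as $y'\to y$, for all $y$ and $j$;*

*3° (D) and (T) hold.*

The condition in 2° is a variant of continuity in the metric of Pliś (Ref. 15).

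**Proof.** Let $x$ be mixed at $y$. Write $(x,L(y,x))$ as a convex combination, with positive weights, of points $(f(y,u_i),g(y,u_i))$. Not all $f(y,u_i)$ equal $x$, since otherwise $x$ would be pure. Hence there are $\xi\ne0$ and $\gamma$ with

$$(x\pm\xi,\ L(y,x)\pm\gamma)\in Q(y). \tag{13}$$

1° By (13), $x$ is interior to the domain of $L(y,\cdot)$, so there is a subgradient $p_0$ at $x$. By (4), the point $x$ splits $M(y,p_0)$. By (T) and upper semicontinuity, there is $\varepsilon>0$ such that $M(y',p_0)$ has points on both sides of $[x-\varepsilon,x+\varepsilon]$ whenever $|y'-y|\le\varepsilon$. For these $y'$ and all $p'$,

$$H(y',p')\ge H(y',p_0)+(p'-p_0)x+\varepsilon|p'-p_0| .$$

We add these inequalities for $(y',p')=(y\pm\eta,p\pm\lambda)$. Using (C) and $H(y,p_0)=p_0x-L(y,x)$, we obtain (12).

2° Choose $j$ with $\xi_j\ne0$. By (13),

$$H(y,p+\lambda e_j)+H(y,p-\lambda e_j)\ge2\langle p,x\rangle-2L(y,x)+2|\lambda\xi_j| .$$

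Since $M_j$ is the right derivative of $H$ in $p_j$, for small $\eta$ and all $p,\lambda$ we have

$$H(y\pm\eta,p\pm\lambda e_j)\ge H(y\pm\eta,p)-H(y,p)+H(y,p\pm\lambda e_j)-\tfrac12|\lambda\xi_j| .$$

Adding and using (C) gives (12) with a small $\varepsilon\le|\xi_j|/2$.

3° We verify 2°. Fix $y$, $j$ and $\delta>0$. Let $\psi^0$ belong to the compact half-sphere $|\psi|=1$, $\lambda_0\ge0$. By (D) we can choose $b_0<\dots<b_q$, with gaps less than $\delta$, such that no hyperplane $x_j=b_i$ meets $\tilde M(y,\psi^0)$ and $f_j(y,U)\subset(b_0,b_q)$. Both properties persist for $y'$ in a ball $V$ centred at $y$ and $\psi$ in a neighbourhood of $\psi^0$.

Let such a $\psi$ be a positive multiple of $(1,p)$. For each $i$ and $y'\in V$, the set $M(y',p)$ lies below the hyperplane $x_j=b_i$, lies above it, or is split by it. Each possibility is open in $y'$: the first two by upper semicontinuity, the third by (T). So one of them holds throughout $V$. It follows that $|M_j(y',p)-M_j(y,p)|<\delta$ on $V$. A finite cover of the half-sphere gives one ball which serves for all $p$. ∎

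For $L(y,x)<\infty$ we define the set of symmetric variations

$$G(y,x;\eta)=\{\xi\in R^n:\ L(y+\eta,x+\xi)+L(y-\eta,x-\xi)\le2L(y,x)\}.$$

It is compact and convex, and $G(y,x;-\eta)=-G(y,x;\eta)$.

**Lemma 4.2.** *Under (C), the set $G(y,x;\eta)$ is nonempty for every $\eta$. If (12) holds at $(y,x)$, then for $|\eta|\le\varepsilon$ and $|s|\le\varepsilon$ this set contains a point with $\xi_j=s$.*

**Proof.** For $(x^\pm,\gamma^\pm)\in Q(y\pm\eta)$ consider

$$\gamma^++\gamma^-+\langle p,2x-x^+-x^-\rangle+\lambda(2s-x_j^++x_j^-).$$

By the minimax theorem ([14], Cor. 37.3.2), the minimum over these compact convex sets of the supremum over $(p,\lambda)$ equals

$$\sup_{p,\lambda}\,[\,2\langle p,x\rangle+2\lambda s-H(y+\eta,p+\lambda e_j)-H(y-\eta,p-\lambda e_j)\,].$$

Under the assumptions of the second assertion this is at most $2L(y,x)$. A minimum point therefore satisfies

$$x^++x^-=2x,\qquad x_j^+-x_j^-=2s,\qquad\gamma^++\gamma^-\le2L(y,x),$$

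and we take $\xi=(x^+-x^-)/2$. For the first assertion we repeat the argument with $\lambda$ fixed at $0$. The required bound then follows from (C) and (3). ∎

In the rest of this section we admit more general problems. The functions $f,g$ may depend measurably on $t$, the function $a$ is measurable, and $c$ and $k$ are square integrable. We may suppose that $k(t,\cdot)\in L_2$ for every $t$. We assume that for each $R$ there is $\beta_R\in L_1$ such that

$$|f(t,y_x(t),u)|^2+|g(t,y_x(t),u)|\le\beta_R(t)\qquad(t\in[0,1],\ u\in U,\ \|x\|\le R). \tag{14}$$

In the setting of Section 2 this is automatic. The objects $H,L,G$ now depend on $t$, which we do not display. The relaxed functional is

$$J(x)=\int_0^1L(y_x(t),x(t))\,dt+(c,x)\in(-\infty,+\infty].$$

It satisfies $J(x)\le I(x,u)$ for every admissible pair. The relaxed solutions of (2) are the $x$ with $J(x)<\infty$.

**Lemma 4.3.** *If $x^i\to x$ and $z^i\to z$ weakly in $X$, then for every measurable $\Delta\subset[0,1]$*

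$$\int_\Delta L(y_x,z)\,dt\le\liminf_i\int_\Delta L(y_{x^i},z^i)\,dt .$$

**Proof.** We have $y_{x^i}(t)\to y_x(t)$ for every $t$. By (3), (14) and dominated convergence, the right side is at least

$$\int_\Delta[\langle p(t),z\rangle-H(y_x,p(t))]\,dt$$

for every bounded measurable $p(\cdot)$. Take a dense sequence in $R^n$, and let $p(t)$ maximize the last integrand among its first $q$ terms. As $q\to\infty$, monotone convergence gives the assertion. ∎

Given an orthonormal basis of $X$, let $X_l$ be the span of its first $l$ vectors and let $Y_l=X_l^\perp$.

**Lemma 4.4.** *Let $B=\{\xi\in Y_l:\|\xi\|\le r\}$ and let $B'$ be the closed unit ball of $R^{l+1}$. Let $\Gamma$ assign to each $(\xi,w)\in B\times B'$ a nonempty convex subset of $\{\zeta\in X:\|\zeta\|<r\}$. Suppose that $\Gamma(-\xi,-w)=-\Gamma(\xi,w)$ and that the graph of $\Gamma$ is weakly sequentially closed. Then $\xi\in\Gamma(\xi,w)$ for some $\xi\in B$ and some $w$ with $|w|=1$.*

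**Proof.** For $q>l$ let $\pi_q$ be the orthogonal projection onto $X_q$. Let $\Sigma$ be the boundary of $(B\cap X_q)\times B'$, a symmetric convex body of dimension $q+1$. The multifunction

$$\Psi(\xi,w)=\xi-\pi_q\Gamma(\xi,w)\subset X_q$$

is odd and upper semicontinuous on $\Sigma$, with compact convex values.

Suppose that none of these values contains $0$. Separation and a partition of unity give a continuous map $P:\Sigma\to X_q$ such that $(P(\omega),\zeta)>0$ for all $\zeta\in\Psi(\omega)$. The odd map $P(\omega)-P(-\omega)$ has the same property, so it never vanishes. This contradicts the Borsuk–Ulam theorem.

Thus $\xi^q=\pi_q\zeta^q$ for some $(\xi^q,w^q)\in\Sigma$ and $\zeta^q\in\Gamma(\xi^q,w^q)$. Since $\|\xi^q\|<r$, we have $|w^q|=1$. Along a subsequence $w^q\to w$ and $\zeta^q\to\xi$ weakly. Then also $\xi^q\to\xi$ weakly, and hence $\xi\in\Gamma(\xi,w)$. ∎

**Theorem 4.1.** *Assume (14). Suppose that either (F) holds for a.e. $t$, or (C) and (S) hold for a.e. $t$. Let $A:X\to R^\nu$ be linear and continuous. Then:*

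*1° for every $x^0\in X$ with $J(x^0)<\infty$ there is an admissible pair $(x,u)$ such that*

$$Ax=Ax^0,\qquad I(x,u)\le J(x^0);$$

*2° for every closed set $\Omega\subset R^\nu$, problem (1), (2) with the additional constraint $Ax\in\Omega$ has an optimal pair, provided that it has a minimizing sequence with bounded states.*

**Proof.** Assertion 2° follows from 1°, applied to a weak cluster point of the minimizing states, and from Lemma 4.3.

For 1° it is enough to find $z\in X$ with $Az=Ax^0$ and $J(z)\le J(x^0)$ such that $z(t)$ is pure at $y_z(t)$ a.e. The measurable selection theorem ([16], Th. III.22) then gives an admissible pair $(z,u)$ with $I(z,u)=J(z)$. Under (F) we take $z=x^0$. From now on we assume (C) and (S).

*Choice of $z$.* Take an orthonormal basis for which $A$ vanishes on $Y_\nu$. Put

$$\mu(t,x)=\max_{u\in U}|f(t,y_x(t),u)|,\qquad r=\|\mu(\cdot,x^0)\|+1,$$

$$W_l=\{x\in x^0+Y_l:\|x\|\le2r\},\qquad\mu_l(t)=\sup_{x\in W_l}\mu(t,x).$$

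By (3),

$$L(y_x(t),\zeta)<\infty\ \Rightarrow\ |\zeta|\le\mu(t,x). \tag{15}$$

In particular $x^0\in W_l$. The functions $\mu_l$ are measurable, since $X$ is separable. Every sequence $x^l\in W_l$ converges weakly to $x^0$, so $\mu_l(t)\to\mu(t,x^0)$. By (14) and dominated convergence we can fix $l_0\ge\nu$ with $\|\mu_{l_0}\|<r$.

The set $W=W_{l_0}$ is weakly compact and metrizable. By Lemma 4.3, the minimum points of $J$ on $W$ form a nonempty weakly compact set $Z$. We maximize the first Fourier coefficient over $Z$, the second over the resulting maximizers, and so on. The intersection of these nested compact sets contains a point $z$, and induction on the coefficients shows that

$$z+\xi\in Z,\quad z-\xi\in Z\quad\Rightarrow\quad\xi=0. \tag{16}$$

We have $Az=Ax^0$ and $J(z)\le J(x^0)$. By (15), $\|z\|<r$.

*Purity of $z$.* For an index $j$ and a rational $\varepsilon>0$, let $S_{j,\varepsilon}$ be the set of $t$ for which $L(y_z(t),z(t))<\infty$ and (12) holds at $(y_z(t),z(t))$. This set is measurable, since (12) need only be tested for rational $\eta,p,\lambda$. By (S), it suffices to prove that every $S_{j,\varepsilon}$ has measure zero.

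Suppose that one of them has positive measure. For every $t$,

$$\sup\{|K\xi(t)|:\xi\in Y_l,\ \|\xi\|\le r\}\to0\qquad(l\to\infty).$$

We can therefore fix $l\ge l_0$ such that this supremum is at most $\varepsilon$ on a subset of $S_{j,\varepsilon}$ of positive measure. Divide this subset into sets $S_0,\dots,S_l$ of positive measure.

For $(\xi,w)\in B\times B'$ as in Lemma 4.4, let $\Gamma(\xi,w)$ consist of the measurable functions $\zeta$ such that

$$\zeta(t)\in G(y_z(t),z(t);K\xi(t))\ \text{ a.e.},\qquad\zeta_j(t)=\varepsilon w_i\ \text{ a.e. on }S_i\quad(i=0,\dots,l). \tag{17}$$

We check the assumptions of that lemma.

- The set $\Gamma(\xi,w)$ is nonempty by Lemma 4.2 and measurable selection. It is convex, and $\Gamma$ is odd.
- We have $z\pm\xi\in W$ and $y_z\pm K\xi=y_{z\pm\xi}$. So (15) gives $|z\pm\zeta|\le\mu_{l_0}$ a.e. Hence $|\zeta|\le\mu_{l_0}$ a.e., and $\|\zeta\|<r$.
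- The first condition in (17) is equivalent to the inequalities
$$\int_\Delta[L(y_{z+\xi},z+\zeta)+L(y_{z-\xi},z-\zeta)]\,dt\le2\int_\Delta L(y_z,z)\,dt$$
for all measurable $\Delta$. These pass to weak limits by Lemma 4.3. So does the second condition, which is linear.

Lemma 4.4 gives $\xi\in\Gamma(\xi,w)$ with $|w|=1$. By the second condition in (17), $\xi\ne0$. By the first,

$$J(z+\xi)+J(z-\xi)\le2J(z).$$

Since $z\pm\xi\in W$ and $z$ minimizes $J$ on $W$, both points belong to $Z$. This contradicts (16). ∎

## 5. The criteria of existence

We return to the setting of Section 2.

**Theorem 5.1.** *Suppose that $n=1$, or that (D) holds (for instance, that $U$ is finite). Then the following statements are equivalent:*

*1° $(f,g,U)$ has the existence property;*

*2° either (F) holds, or both (C) and (T) hold;*

*3° both conclusions of Theorem 4.1 hold for all data and all $A$.*

**Proof.** Theorem 3.1 gives 1° ⇒ 2°. Lemma 4.1 and Theorem 4.1 give 2° ⇒ 3°. Taking $\Omega=R^\nu$ gives 3° ⇒ 1°. ∎

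Neustadt's theorem for linear systems holds for every compact control set. The next theorem describes all pairs $f,g$ with the corresponding property.

**Theorem 5.2.** *For arbitrary $n$ and arbitrary compact $U$, the following statements are equivalent:*

*1° $(f,g,V)$ has the existence property for every nonempty closed set $V\subset U$;*

*2° this is true for every two-point set $V\subset U$;*

*3° whenever $u,u'\in U$ and $f(\cdot,u)\not\equiv f(\cdot,u')$, the function $\max\{h(\cdot,p,u),h(\cdot,p,u')\}$ is convex for every $p$, and the direction of the vector*

$$\big(f(y,u)-f(y,u'),\ g(y,u)-g(y,u')\big) \tag{18}$$

*is locally constant on the set $\{y:f(y,u)\ne f(y,u')\}$.*

**Proof.** Clearly 1° implies 2°.

Assume 2°, and let $u,u'$ be as in 3°. Condition (F) fails for $V=\{u,u'\}$, so (C) and (T) hold by Theorem 3.1. Condition (C) is the required convexity. Where $f(y,u)\ne f(y,u')$, the set

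$$\Pi(y)=\{p:h(y,p,u)=h(y,p,u')\}$$

is a hyperplane. Applying (T) to $n$ affinely independent points of $\Pi(y_0)$, we find that $\Pi(y)=\Pi(y_0)$ for $y$ near $y_0$. Hence the direction of (18) is locally constant, and 3° holds.

Assume 3°, fix $V$, and form $H,M$ with $V$ in place of $U$. If all functions $f(\cdot,u)$, $u\in V$, coincide, then (F) holds and Theorem 4.1 applies. Otherwise every $u\in V$ belongs to a pair $u,u'\in V$ as in 3°. Then $H(\cdot,p)$ is a supremum of convex functions, so (C) holds.

It remains to check case 2° of Lemma 4.1. Let $u$ maximize $h(y,p,\cdot)$ and let $u'$ maximize $h(y',p,\cdot)$ on $V$. Let $\omega$ be the largest oscillation of the functions $f(\cdot,w)$, $w\in V$, on the segment $[y,y']$. If $f(\cdot,u)$ and $f(\cdot,u')$ agree somewhere on this segment, then

$$|f(y,u)-f(y',u')|\le2\omega .$$

If they agree nowhere, then (18) keeps its direction along the segment, so $h(\cdot,p,u)-h(\cdot,p,u')$ has constant sign there. It is nonnegative at $y$ and nonpositive at $y'$, and therefore vanishes. Thus $f(y',u)\in M(y',p)$.

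In both cases $f(y,u)$ lies within $2\omega$ of $M(y',p)$. By symmetry, the Hausdorff distance between $M(y,p)$ and $M(y',p)$ is at most $2\omega$ for every $p$. Since $\omega\to0$ as $y'\to y$, Lemma 4.1 and Theorem 4.1 give 1°. ∎

**Example 5.1.** Consider the scalar linear equation $x=y+u$, with $U=[-1,1]$ and a quadratic cost $\gamma_1x^2+2\gamma_2xu+\gamma_3u^2$ which need not be convex. Put $\gamma=\gamma_1+2\gamma_2+\gamma_3$. Condition (F) means $\gamma\ge0$. For $\gamma<0$,

$$H(y,p)=py-\gamma_1y^2-\gamma+|p-2(\gamma_1+\gamma_2)y| .$$

By Theorem 5.1, the existence property holds exactly when $\gamma\ge0$, or when $\gamma_1\le0$ and $\gamma_2=-\gamma_1$.

**Example 5.2.** Let $n=1$, let $f$ be affine in $y$, and let $g$ be concave in $y$ and independent of $u$. Then (C) holds. So does (T), because $M(y,p)$ is a single point for $p\ne0$ and $M(y,0)=f(y,U)$. Thus Theorem 4.1 applies to the scalar equation of Ref. 1 without the term $x(\tau)^2$, with a cost linear in $x$. The terms $x(\tau)u(t)$ and the terms quadratic in $u(t)$ are allowed, the kernel need not be small, and $U$ is any compact set.

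**Example 5.3.** Let $U=\{-1,1\}^m$ and

$$f(y,u)=\sum_{i=1}^mu_i\phi_i(y)v^i,$$

where $v^i\in R^n$ and the $\phi_i$ are nonnegative convex functions. Let $g=g(y)$ be concave. Then $H=\sum_i\phi_i(y)|\langle p,v^i\rangle|-g(y)$ and $M(\cdot,p)$ is continuous, so this nonlinear system has the existence property. In contrast, by Theorem 5.2 the bilinear system $f=uy$, $g=0$, with $u=\pm1$ and $y\in R^n$, has it only for $n=1$.

**Example 5.4.** The restriction in Theorem 5.1 cannot be omitted. Let $n=N=2$, let $U$ be the unit circle, and let $f=u$, $g=\langle y,u\rangle$. Then $H=|p-y|$, and $M(y,p)$ is a point or the whole circle, so (C) and (T) hold. For $y_x(t)=\int_0^te^{\tau-t}x(\tau)\,d\tau$ and $c=0$ we have

$$I=\tfrac12|y_x(1)|^2+\int_0^1|y_x|^2\,dt .$$

Rapid alternation of two opposite controls shows that the infimum is $0$. It is not attained, since $|x|=1$ a.e. For a fixed control set with $n\ge2$ and without (D), we therefore have the necessary condition of Theorem 3.1 and the sufficient condition of Theorem 4.1, but not a criterion.

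## REFERENCES

[1] J. Pełczewski: Optimization of the system described by Fredholm's integral equation, Demonstratio Math. 22, No 3, 1989.

[2] L. Cesari: Optimization — Theory and Applications, Springer-Verlag, New York, 1983.

[3] E. J. Balder: On existence problems for the optimal control of certain nonlinear integral equations of Urysohn type, J. Optim. Theory Appl. 42 (1984), 447–465.

[4] T. Roubíček, W. H. Schmidt: Existence in optimal control problems of certain Fredholm integral equations, Control Cybernet. 30, No 3, 2001.

[5] L. W. Neustadt: The existence of optimal controls in the absence of convexity conditions, J. Math. Anal. Appl. 7 (1963), 110–117.

[6] A. Cellina, G. Colombo: On a classical problem of the calculus of variations without convexity assumptions, Ann. Inst. H. Poincaré Anal. Non Linéaire 7 (1990), 97–106.

[7] E. J. Balder: New existence results for optimal controls in the absence of convexity: the importance of extremality, SIAM J. Control Optim. 32 (1994), 890–916.

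[8] S. I. Suslov: Nonlinear bang-bang principle in $R^n$, Math. Notes 49 (1991), 518–523.

[9] A. Bressan, B. Piccoli: A Baire category approach to the bang-bang property, J. Differential Equations 116 (1995), 318–337.

[10] J.-M. Coron, L. Deng, X. Zhang: A Palais–Smale type condition for optimal control problems, arXiv:2610.13070, 2026.

[11] J.-P. Raymond: Conditions nécessaires et suffisantes d'existence de solutions en calcul des variations, Ann. Inst. H. Poincaré Anal. Non Linéaire 4 (1987), 169–202.

[12] J. Lindenstrauss: A short proof of Liapounoff's convexity theorem, J. Math. Mech. 15 (1966), 971–972.

[13] C. R. Hobby, J. R. Rice: A moment problem in $L_1$ approximation, Proc. Amer. Math. Soc. 16 (1965), 665–670.

[14] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton, 1970.

[15] A. Pliś: Uniqueness of optimal trajectories for non-linear control systems, Ann. Polon. Math. 29 (1975), 397–401.

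[16] C. Castaing, M. Valadier: Convex Analysis and Measurable Multifunctions, Lecture Notes in Math. 580, Springer-Verlag, Berlin, 1977.
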